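\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal D}}
\newcommand{\LS}{\mathcal{L}_{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dev}{dev}

\title{Depth Separation in Both Directions:\\ The Sample Complexity of Norm-Bounded Networks at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples ReLU networks of unlimited width need when they are trained by minimizing the sum of squared weights. For scalar labels on a high-dimensional sphere, the sample complexity at depth $L$ is the $L$-th power of the representation cost of approximating the target, up to a factor $\tilde O(L/\eps)$. This holds target by target, and it shows that extra layers are nearly harmless. For vector labels the opposite is true. Learning the identity map on the sphere in $\R^d$ takes between $\tilde\Omega(d^{L-1})$ and $\tilde O(d^L)$ samples at each fixed depth $L$, and exponentially many once $L\ge d$. Finally, for every $L\ge2$ we construct a problem on which depth $L$ needs polynomially fewer samples than every other depth. Separations in sample complexity were previously known in this model only in favor of depth 3 over depth 2.
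\end{abstract}

\section{Introduction}

Neural networks are often trained with far more weights than examples, and their ability to generalize is commonly credited to the small magnitude of those weights \citep{bartlett,nts}. The cleanest model of this situation puts no limit on width and selects, among the networks that fit the data, one whose weights have the least sum of squares. Depth is then the only architectural choice left. How does it affect the number of samples needed to learn?

Most of what is known about depth concerns the number of neurons needed to approximate a function \citep{eldan,telgarsky,daniely,safran}. \citet{parkinson} moved the question to learning with norm control. They found targets that need exponentially many samples at depth 2 and polynomially many at depth 3. They also showed that, for scalar targets on a product of spheres, passing from depth 2 to depth 3 raises the sample complexity to at most roughly its sixth power. Their analysis goes through the \emph{representation cost} $R_L(f)$, the least squared norm per layer of a depth-$L$ network computing $f$. As they point out, it is not clear how values of $R_L$ at different depths should be compared.

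Three questions remain. What quantity determines the sample complexity at a given depth? Can additional layers do serious harm? Do they keep helping beyond depth 3? Our main results are as follows.

\begin{theorem}[Sample Complexity, Informal]
For scalar labels on a sphere in $\R^d$, for every depth $L$ and every target, the number of samples needed to reach error about $\eps$ equals the least value of $R_L(f)^L$ over $\eps$-approximations $f$ of the target, up to a factor $\tilde O(L/\eps)$. This holds for sample sizes from $d$ to $\exp(cd^{1/3})$.
\end{theorem}

So the costs to compare are the $L$-th powers, and the norm-based generalization bound is essentially attained on every target. It follows that, with one output, depth never hurts by more than a factor $\tilde O(L/\eps)$. With many outputs it can hurt as much as it can help.

\begin{theorem}[Reverse Depth Separation, Informal]
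Learning the identity map on the sphere in $\R^d$ by norm minimization takes $d^{L-O(1)}$ samples at each fixed depth $L$. It takes superpolynomially many samples whenever $L\to\infty$, and $2^{\Omega(d)}$ samples when $L\ge d$. No choice of regularization strength avoids this.
\end{theorem}

\begin{theorem}[Every Depth Can Be Best, Informal]
For every $L\ge2$ there are problems that depth $L$ learns from $\tilde O(N^{L^2-2})$ samples, while every other depth, smaller or larger, needs $\tilde\Omega(N^{L^2-1})$. With a single output, there are problems that depth $L\ge3$ learns from $\tilde O(N^{L-2})$ samples, while every smaller depth needs $\tilde\Omega(N^{L-1})$.
\end{theorem}

The lower bounds follow the template of \citet{parkinson}: a norm minimizer costs no more than any interpolant of the sample, so it fails until memorizing becomes as expensive as approximating the target. We show that memorizing $m$ examples costs about $m$ on the scale $R_L^L$, which is also the cost at which generalization breaks down. A memorizer can pass its input through a few coordinates, so extra layers cost it little. A good approximation of the identity cannot do this. We prove that a network's range has metric entropy at most about $L\,R_L$, so transmitting $d$ nats costs $(cd/L)^L$. For the benefit of depth, we place copies of a target in small cells along a curved surface. Each hidden layer of a cheap network becomes nearly affine after one more zoom into such a cell.

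The contributions are therefore of two kinds:
\begin{enumerate}
\item An equivalence between learning and approximation at every depth that is tight enough to preserve polynomial exponents.
\item Separations in sample complexity, in both directions, between every pair of depths.
\end{enumerate}
Our separations in favor of the deeper network are polynomial. We do not obtain superpolynomial ones beyond depth 3.

\subsection{Outline}
Section~\ref{sec:cost} defines the costs, and Section~\ref{sec:approx} gives the lower bounds for approximation. Section~\ref{sec:rules} defines the learning rules. The main theorems are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. The lemmas they use are proved in Appendix~\ref{sec:app}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\B^d$ for the closed unit ball of $\R^d$, and $\one$ for the all-ones vector. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_L,c_L$ may depend on $L$. Tildes hide logarithmic factors. When the depth is fixed they also hide factors that depend only on it.

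A learning problem is a distribution $\D$ of pairs $(x,y)\in\B^d\times\B^k$. Labels may be noisy. A sample $S$ consists of $m$ independent draws, and throughout we consider $m\ge d\ge3$. The population loss is $\LD(f)=\E|f(x)-y|^2$, and $\LS(f)$ is the corresponding average over $S$.

A random vector $z$ in an $n$-dimensional Euclidean space is a \emph{spread unit vector} if $|z|=1$ and $\E\exp(n\langle u,z\rangle^2/4)\le2$ for every unit vector $u$. Examples are uniform points of the sphere, of the normalized Boolean cube, and of the normalized product of two equal spheres used by \citet{parkinson}. We call $\D$ \emph{$n$-spread} if, for some orthogonal projection $\Pi$ of rank $n$ and some $\rho\in[1/2,1]$, the vector $\Pi x/\rho$ is a spread unit vector in the range of $\Pi$. The three examples are $d$-spread.

\section{Norm-Based Complexity at Arbitrary Depth}
\label{sec:cost}

A depth-$L$ network $\phi=(W_1,b_1,\dots,W_L,b_L)$ has arbitrary finite hidden widths and computes
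\[
h_0=x,\qquad h_l=[W_lh_{l-1}+b_l]_+\quad(1\le l<L),\qquad f_\phi(x)=W_Lh_{L-1}+b_L .
\]
We write $\LD(\phi)$ for $\LD(f_\phi)$, and similarly for $\LS$. Let $\|\phi\|^2$ be the sum of squares of all weights and biases. The representation cost $R_L(f)$ is the infimum of $\|\phi\|^2/L$ over networks computing $f$. We work with
\[
\Gamma(\phi)=\left(\|\phi\|^2/L\right)^L,\qquad P(\phi)=\prod_{l=1}^L\|W_l\|_F .
\]
The function $f_\phi$ is $P(\phi)$-Lipschitz, and $P(\phi)^2\le\Gamma(\phi)$ by the AM--GM inequality. The \emph{approximation cost} of $\D$ is
\[
A_L(\eps)=\inf\{\Gamma(\phi):\phi\text{ has depth }L,\ \LD(\phi)\le\eps\}=\inf\{R_L(f)^L:\LD(f)\le\eps\}.
\]
On this scale, one more layer costs at most a factor equal to the number of outputs.

\begin{lemma}\label{lem:deepen}
Let $\phi$ have depth $\ell\ge1$ and $k$ outputs, and let $L>\ell$. Some depth-$L$ network $\phi'$ computes the coordinatewise maximum of $f_\phi$ and $-1$, with
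$\Gamma(\phi')\le e^3k^{L-\ell}\max\{\Gamma(\phi),k^\ell\}$.
In particular, $\phi'$ has no larger loss than $\phi$ on any example.
\end{lemma}

The cost $R_2$ was described by \citet{savarese} and \citet{ongie}. For general depth, \citet{ongieparhi} show that the representation cost is a power of a quasi-seminorm. \citet{nakhleh} study related norms and show that depth adds little in one dimension. A recent separation in approximation between one and two hidden layers under norm constraints is given in \citep{yz}.

Large depth is known to favor low rank \citep{golowich,timor}. The closest earlier work on this is by \citet{jacot}. He shows that on a fixed sample, minimizers become approximately rank one as $L\to\infty$, and so can underestimate the rank of the target. He also bounds from below the cost of interpolants of bottleneck rank exactly one. Those results do not bound the population loss or the sample complexity. For that we need a lower bound on the cost of \emph{every} approximation of the target.

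\section{Norm-Based Lower Bounds in Approximation}
\label{sec:approx}

The first bound says that a cheap deep network has few distinguishable outputs, whatever its widths.

\begin{lemma}\label{lem:range}
Let $\phi$ have depth $L$, let $1\le\ell\le L$ be an integer, and let $\eta>0$. The image under $f_\phi$ of a ball of radius $r$ can be covered by at most
$\exp\big(4\ell\,(rP(\phi)/\eta)^{2/\ell}\big)$
balls of radius $\eta$.
\end{lemma}

\begin{corollary}\label{cor:entropy}
Let $z$ be a spread unit vector in $\R^k$, where $k$ is at least an absolute constant $k_0$. Let $x$ take values in a ball of radius $r$. If a depth-$L$ network satisfies $\E|f_\phi(x)-z|^2\le0.99$, then
\[
P(\phi)^2\ge c\,r^{-2}(ck/\ell)^\ell\qquad\text{for every integer }1\le\ell\le L .
\]
\end{corollary}
\begin{proof}
Cover the range of $f_\phi$ on that ball by $M$ balls of radius $1/500$, with set of centers $Y$. By the triangle inequality in $L^2$, $\E\operatorname{dist}(z,Y)^2\le0.995$. If $v$ is a multiple of a unit vector $u_v$, then $|z-v|^2\ge1-\langle z,u_v\rangle^2$. Jensen's inequality gives $\E\max_{v\in Y}\langle z,u_v\rangle^2\le4\log(2M)/k$. Hence $\log(2M)\ge k/800$, and Lemma~\ref{lem:range} finishes the proof.
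\end{proof}

The second bound goes in the other direction. It adapts the recursive construction of \citet{safran}, which places tiny copies of a hard function in general position and removes one layer at a time. That argument counts neurons and uses exponentially small cells. With unlimited width every cell may be cut by many neurons, so we track the size of their nonlinear contribution instead. This allows cells of polynomial size.

\begin{lemma}\label{lem:nested}
Let $L\ge2$, $r\in(0,1/2]$ and $n\ge2$, and let $k=0$ or $k\ge k_0$. There is an $n$-spread problem with input dimension $3^{L-2}+k+n$ and $k+1$ outputs, in which $y$ is a function of $x$, such that:
\begin{enumerate}
\item $A_L(\eps)\le C_L(k+1)^Lr^{-2(L-2)}$ for every $\eps>0$.
\item $A_{L'}(1/20)\ge c_L\,r^{-2(L-1)}$ for every $2\le L'<L$.
\item If $k\ge k_0$, then $A_{L'}(1/20)\ge c\,r^{-2(L-2)}(ck/\ell)^\ell$ for every $L'$ and $1\le\ell\le L'$.
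\end{enumerate}
\end{lemma}

\section{Norm-Based Learning Rules}
\label{sec:rules}

\begin{definition}
For $\theta\ge0$, a depth-$L$ network $\phi$ is a \emph{$\theta$-solution} for $S$ if
\[
\LS(\phi)\le\theta\qquad\text{and}\qquad\Gamma(\phi)\le2\inf\{\Gamma(\phi'):\phi'\text{ has depth }L,\ \LS(\phi')\le\theta\}.
\]
A \emph{solution} is a $\theta$-solution for some $\theta$.
\end{definition}

Every Pareto optimal point for $(\LS,\|\phi\|^2)$ is a solution. This covers minimum-norm interpolants and all minimizers of $\LS(\phi)+\lambda\|\phi\|^2$ with $\lambda>0$. A $\theta$-solution exists whenever the constraint is feasible: if the infimum is zero, the zero network is one. The factor 2 could be any larger constant.

As in \citet{parkinson}, lower bounds are proved against a learner who may choose among solutions using the population loss.

\begin{definition}
The \emph{sample complexity} $m_L(\eps)$ is the least $m\ge d$ such that, with probability at least $1/2$, some depth-$L$ solution has $\LD\le\eps$.
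\end{definition}

Our upper bounds need no such oracle. They hold for all $\theta$-solutions, with an explicit $\theta$.

\section{Main Results: Sample Complexity at Every Depth}
\label{sec:main}

\begin{theorem}[Sample Complexity]\label{thm:main}
Let $L\ge2$ and $\eps\in[0,1]$.
\begin{enumerate}
\item Let $\D$ be arbitrary and $\gamma\in(0,1]$. If
\[
\frac{m}{\log^4m}\ \ge\ CL\,\big(A_L(\eps)+k\big)\,\frac{\eps+\gamma}{\gamma^2},
\]
then with probability at least $1-1/m$ there exist $(\eps+\gamma)$-solutions, and all of them have $\LD\le\eps+2\gamma$.
\item Let $\D$ be $n$-spread and put $m=m_L(\eps)$. If $k=1$ and $m\le\exp(cn^{1/3})$, then
\begin{equation}\label{eq:scalar}
A_L(\eps)\le Cm\log^7m .
\end{equation}
For any $k$, if $m\le e^{cn}$, then
\begin{equation}\label{eq:vector}
A_L(\eps)\le\min\big\{Cnm(3\log m)^{L+5},\ m^C\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

For scalar labels, in the stated range, the two parts give
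\[
\tilde\Omega\big(A_L(\eps)\big)\le m_L(\eps),\qquad m_L(2\eps)\le d+\tilde O\big(L\,(A_L(\eps)+1)/\eps\big).
\]
The hidden factors are uniform in $L$. Combining \eqref{eq:scalar}, Lemma~\ref{lem:deepen} and Part 1 gives the following strengthening of the ``no reverse separation'' theorem of \citet{parkinson}.

\begin{corollary}[No Reverse Separation for Scalar Labels]
If $\D$ is $n$-spread, $k=1$, $\eps\in(0,1]$ and $m_L(\eps)\le\exp(cn^{1/3})$, then
$m_{L'}(2\eps)=\tilde O\big(L'\,m_L(\eps)/\eps\big)$ for every $L'\ge L$.
\end{corollary}

\begin{theorem}[Reverse Depth Separation]\label{thm:reverse}
Let $z$ be a spread unit vector in $\R^d$ with $d$ sufficiently large, and let $0<\eps\le0.99$.
\begin{enumerate}
\item If $x=y=z$, then for every $L\ge2$,
\[
\max\left\{\frac{d^{L-1}}{(CL^2\log d)^{L+5}},\ \Big(1+\frac dL\Big)^{cL}\right\}\ \le\ m_L(\eps)\ \le\ \frac{d^L}{\eps}\Big(CL\log\frac d\eps\Big)^5 .
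\]
\item Let $y=z$ and $x=(z,\tau)/\sqrt2$, where $\tau$ is independent of $z$ and uniform on the sphere in dimension $\lceil\log^2d\rceil$. Then $m_L(\eps)=\tilde\Theta(d^L)$ for fixed $L\ge2$ and fixed $\eps$.
\end{enumerate}
\end{theorem}

The zero predictor has loss 1, so the lower bounds rule out even a one percent improvement on it. In Part 2, each added layer multiplies the sample complexity by $\tilde\Theta(d)$, starting with the step from depth 2 to depth 3.

\begin{theorem}[Every Depth Can Be Best]\label{thm:best}
Fix $L$. For every sufficiently large integer $N$ the following noiseless problems exist.
\begin{enumerate}
\item If $L\ge3$, a problem with scalar labels such that $m_L(\eps)=\tilde O(N^{L-2}/\eps)$ for all $\eps\in(0,1]$, while $m_{L'}(1/20)=\tilde\Omega(N^{L-1})$ for all $2\le L'<L$.
\item If $L\ge2$, a problem with $O(N)$ inputs and outputs such that $m_L(\eps)=\tilde O(N^{L^2-2}/\eps)$ for all $\eps\in(0,1]$, while $m_{L'}(1/20)=\tilde\Omega(N^{L^2-1})$ uniformly over all $L'\ge2$ with $L'\ne L$.
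\end{enumerate}
\end{theorem}

\begin{remark}
The identity plays no special role in Theorem~\ref{thm:reverse}. The lower bounds in Part 1 hold whenever $x$ and $y$ are spread unit vectors in $\R^d$, however they are related.
\end{remark}

\begin{remark}
The failure does not depend on exact optimization. In Part 1, take $\log m\le L\le d$ and $m\le e^{cd}$. By Lemma~\ref{lem:vector} below, with high probability some interpolant has $\|\phi\|^2=O(L)$. By Corollary~\ref{cor:entropy}, every network with loss at most $0.99$ has $\|\phi\|^2=\Omega(d)$. To generalize, an optimizer must miss the minimum norm by a factor $\Omega(d/L)$.
\end{remark}

\section{Proof of the Sample Complexity Theorem}
\label{sec:proof1}

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}
We use the following estimate. It combines the peeling argument of \citet{golowich}, adapted to allow biases, with the optimistic rates of \citet{sst}.

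\begin{lemma}\label{lem:estimation}
Let $B\ge1$ and $B+k\le m$. With probability at least $1-1/(2m)$, every depth-$L$ network with $P(\phi)^2\le B$ and $\LS(\phi)\le2$ satisfies
\[
\sqrt{\LD(\phi)}\le\sqrt{\LS(\phi)}+C\sqrt{L(B+k)\log^4(m)/m}.
\]
\end{lemma}

\begin{proof}[Proof of Part 1]
Put $A=A_L(\eps)$ and $\theta=\eps+\gamma$. Choose $\phi^*$ with $\LD(\phi^*)\le\eps$ and $\Gamma(\phi^*)\le A+1$. It is within 1 of the label on some example, so its error on every example is at most $2P(\phi^*)+3$. Its pointwise loss is therefore at most $b=C(A+1)$, with variance at most $b\eps$. By Bernstein's inequality and the condition on $m$, with probability at least $1-1/(2m)$,
\[
\LS(\phi^*)\le\eps+\sqrt{2b\eps\log(2m)/m}+b\log(2m)/m\le\theta .
\]
On this event $\theta$-solutions exist, and each has $P^2\le\Gamma\le2(A+1)$. Lemma~\ref{lem:estimation} and the condition on $m$ then give $\sqrt{\LD}\le\sqrt\theta+\gamma/(3\sqrt\theta)$. Since $\gamma\le\theta$, squaring gives $\LD\le\theta+\gamma$.
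\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 2}
We need two interpolants. The rate in the first was obtained for two-layer networks on well-dispersed data by \citet{belm}. We prove a version with explicit logarithms that allows superpolynomial sample sizes.

\begin{lemma}\label{lem:scalar}
Let $m\ge3$ and $p=\lceil\log m\rceil$. Let $x_1,\dots,x_m\in\R^n$ be unit vectors with $|\langle x_i,x_j\rangle|\le\mu\le1/(4p)$ for $i\ne j$. Any labels in $[-1,1]$ are interpolated by a depth-2 network with $\Gamma\le Cp^6(m+n+\mu^2mn)$.
\end{lemma}

The second is a quantitative form of the low-rank interpolant of \citet{jacot}.

\begin{lemma}\label{lem:vector}
Let $m\ge3$ and $x_1,\dots,x_m\in\B^d$. Suppose $|\Pi x_i-\Pi x_j|\ge\delta$ for $i\ne j$, where $\delta\in(0,1]$ and $\Pi$ is an orthogonal projection of rank $n$. For every $L\ge2$, any labels in $\B^k$ are interpolated by a depth-$L$ network with
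\[
\Gamma\le\min\big\{Cnm\,\delta^{-4}(3\log m)^{L+5},\ (mn/\delta)^C\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Part 2]
Let $\tilde x_i=\Pi x_i/\rho$. For $i\neq j$, Markov's inequality gives $\Pr(|\langle\tilde x_i,\tilde x_j\rangle|>t)\le2e^{-nt^2/4}$. So with probability at least $1-m^{-2}$, all these inner products are at most $\mu=4\sqrt{\log(m)/n}$ in absolute value. Since $m=m_L(\eps)$, there is a sample with this property for which some solution $\phi$ has $\LD(\phi)\le\eps$. Any depth-$L$ interpolant $\phi'$ of that sample satisfies the constraint defining $\phi$. Hence
\[
A_L(\eps)\le\Gamma(\phi)\le2\Gamma(\phi').
\]

If $m\le e^{cn}$, then $\mu\le1/2$, so the points $\Pi x_i$ are $1/2$-separated. Lemma~\ref{lem:vector} and $n\le d\le m$ give \eqref{eq:vector}.

If $k=1$ and $m\le\exp(cn^{1/3})$, then $\mu\le1/(4p)$. Lemma~\ref{lem:scalar} interpolates the labels at the points $\tilde x_i$ with $\Gamma\le Cm\log^7m$. Composing with $\Pi/\rho$ changes $\Gamma$ by at most a constant factor. So does passing to depth $L$ by Lemma~\ref{lem:deepen}. This gives \eqref{eq:scalar}.
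\end{proof}

\section{Proof of the Depth Separations}
\label{sec:proof2}

\subsection{Proof of Theorem~\ref{thm:reverse}}
\begin{proof}
The identity is a depth-1 network with $\Gamma=d$, so Lemma~\ref{lem:deepen} gives $A_L(0)\le e^3d^L$. Part 1 of Theorem~\ref{thm:main}, at approximation error zero and with $\gamma=\eps/2$, gives the upper bound.

For the lower bounds, let $m=m_L(\eps)$. Both claimed bounds are at most $e^{cd}$: the first is at most 1 if $L\ge\sqrt d$ and at most $d^{\sqrt d}$ otherwise, and $(1+d/L)^L\le e^d$. So we may assume $m\le e^{cd}$. Corollary~\ref{cor:entropy} and \eqref{eq:vector} give, for an absolute constant $c_0\in(0,1)$ and every $1\le\ell\le L$,
\begin{equation}\label{eq:sandwich}
c_0(c_0d/\ell)^\ell\le\min\big\{Cdm(3\log m)^{L+5},\ m^C\big\}.
\end{equation}
The first lower bound is immediate if $m\ge d^L$. Otherwise $\log m\le L\log d$, and it follows from \eqref{eq:sandwich} with $\ell=L$.

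For the second, take $\ell=\min\{L,\lfloor c_0d/e\rfloor\}$. If $\ell=L$, then $c_0d/L\ge e$, so $\log(c_0d/L)\ge c\log(1+d/L)$. If $\ell<L$, then $(c_0d/\ell)^\ell\ge e^\ell\ge e^{cd}$. In both cases $(c_0d/\ell)^\ell\ge(1+d/L)^{cL}$. The bound $m^C$ in \eqref{eq:sandwich} finishes Part 1, as the leading factor $c_0$ is absorbed by $m\ge d$.

In Part 2 the same two results give $c_Ld^L\le A_L(\eps)\le A_L(0)\le C_Ld^L$. The problem is now $n$-spread with $n=\lceil\log^2d\rceil$, and $e^{cn}$ is superpolynomial in $d$. Both parts of Theorem~\ref{thm:main} therefore apply, and give $m_L(\eps)=\tilde\Theta(d^L)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}
\begin{proof}
Use Lemma~\ref{lem:nested} with $n=\lceil\log^4N\rceil$. Then $\exp(cn^{1/3})$ is superpolynomial in $N$, so each lower bound below is immediate unless Part 2 of Theorem~\ref{thm:main} applies.

For Part 1, take $k=0$ and $r^{-2}=N$. Then $A_L(\eps)\le C_LN^{L-2}$, and $A_{L'}(1/20)\ge c_LN^{L-1}$ for $L'<L$. Apply Theorem~\ref{thm:main}.

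For Part 2, take $k=N$ and $r^{-2}=N^{L+1}$. The three parts of Lemma~\ref{lem:nested}, the last with $\ell=L+1$, give
\[
A_L(\eps)\le C_LN^{L^2-2},\qquad A_{L'}(1/20)\ge c_LN^{L^2-1}\quad\text{for all }L'\ne L .
\]
The upper bound on $m_L$ follows from Theorem~\ref{thm:main}. Let $C_0\ge1$ be the exponent in $m^C$ in \eqref{eq:vector}, and let $L_1=\lceil C_0L^2\rceil$. For $L'\le L_1$, the first bound in \eqref{eq:vector} gives $m_{L'}(1/20)=\tilde\Omega(N^{L^2-1})$. For $L'>L_1$, take $\ell=L_1$ in Lemma~\ref{lem:nested} to get $A_{L'}(1/20)\ge c_LN^{L_1}$. The second bound in \eqref{eq:vector} then gives $m_{L'}(1/20)\ge c_LN^{L^2}$.
\end{proof}

\section{Conclusion}

Under norm control, the sample complexity at depth $L$ is governed by $R_L^L$. Extra layers are nearly free with one output. With $k$ outputs each of them can cost a factor $k$, even when the target is linear. Since extra layers can also lower the approximation cost, every depth is the best one for some problem.

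Several questions remain open. Our gaps in favor of deeper networks are polynomial. By Theorem~\ref{thm:main}, a superpolynomial gap on spread inputs requires a superpolynomial gap in approximation cost. Against depth 4 and above, \citet{vardi} show that such gaps imply new threshold circuit lower bounds, under regularity assumptions. Their barrier does not cover depth 3. For the identity on the sphere, our bounds differ by a factor of about $d$.

Finally, our results concern minimizers of the norm rather than gradient descent. \citet{jacot} reports that gradient descent did not find rank-underestimating solutions in his experiments. Theorem~\ref{thm:reverse} shows that, for deep networks with many outputs, staying far from the minimum norm is necessary for learning from polynomially many samples.

\appendix
\section{Technical Lemmas \& Proofs}
\label{sec:app}

We use two consequences of positive homogeneity.
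\begin{itemize}
\item If $P(\phi)>0$, then $f_\phi/P(\phi)$ is computed by a network with $\|W_l\|_F=1$ for all $l$ and suitably rescaled biases. If $P(\phi)=0$, then $f_\phi$ is constant.
\item If only the first layer has a bias, the layers can be rescaled to have equal norms without changing the function. After this \emph{balancing}, $\Gamma$ equals the product of the original squared layer norms, with the bias counted in the first layer.
\end{itemize}

\subsection{Adding layers}
\begin{proof}[Proof of Lemma~\ref{lem:deepen}]
Put $\kappa^2=\max\{\|\phi\|^2/\ell,k\}$ and define $\tau>0$ by $\tau^{2L}=\kappa^{2\ell}k^{L-\ell}$. Then $k\le\tau^2\le\kappa^2$. With $t=\tau/\kappa\le1$ and $a=\tau/\sqrt k$ we have $t^\ell a^{L-\ell}=1$. Use the layers
\[
(tW_l,t^lb_l)\ \text{ for }l<\ell,\qquad \tfrac1{\sqrt2}\big(tW_\ell,\,t^\ell(b_\ell+\one)\big),\qquad (aI_k,0)\ \text{ for }\ell<l<L,\qquad(\sqrt2aI_k,-\one).
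\]
The output is $[f_\phi+\one]_+-\one$. The squared norm is at most
\[
(\ell\tau^2+k)+(L-\ell-1)\tau^2+(2\tau^2+k)\le(L+3)\tau^2 .
\]
Hence $\Gamma(\phi')\le e^3\tau^{2L}$. Every label coordinate is at least $-1$, so no loss increases.
\end{proof}

\subsection{Covering the range of a network}
We first give the standard covering bound for one matrix.

\begin{lemma}\label{lem:ellipsoid}
If $\|W\|_F\le1$ and $\kappa\in(0,1]$, the image of the unit ball under $W$ can be covered by at most $e^{4/\kappa^2}$ balls of radius $\kappa$.
\end{lemma}
\begin{proof}
Let $q=\lceil2/\kappa^2\rceil\le3/\kappa^2$. Let $s_1\ge s_2\ge\cdots$ be the singular values, padded with zeros. Since $s_j^2\le1/j$, every point of the image is a point of the ellipsoid $E\subset\R^q$ with semiaxes $s_1,\dots,s_q$, plus an orthogonal vector of length at most $q^{-1/2}$.

Take a maximal $q^{-1/2}$-separated subset of $E$. Balls of radius $\sqrt{2/q}\le\kappa$ around it cover the image. Balls of radius $q^{-1/2}/2$ around it have disjoint interiors. Comparing support functions, they lie in the ellipsoid with squared semiaxes $2s_j^2+1/(2q)$. By volume and AM--GM, their number is at most
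$\prod_{j\le q}(8qs_j^2+2)^{1/2}\le10^{q/2}\le e^{4/\kappa^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
If $rP(\phi)\le\eta$, one ball suffices. Otherwise put $\kappa=(\eta/(rP(\phi)))^{1/\ell}<1$. Translations and ReLU map a ball into a ball of the same radius. By Lemma~\ref{lem:ellipsoid}, layer $l$ therefore maps a ball of radius $s$ into at most $e^{4/\kappa^2}$ balls of radius $\kappa s\|W_l\|_F$. It also maps that ball into a single ball of radius $s\|W_l\|_F$. Use the first cover at $\ell$ layers and the second at the others. This gives at most $e^{4\ell/\kappa^2}$ balls of radius $\kappa^\ell rP(\phi)=\eta$.
\end{proof}

\subsection{The nested construction}
Put $J=L-2$ and $n_j=3^j$. Let $u_0$ be uniform on $\{-1,0,1\}$. For $1\le j\le J$, let $t_j\in\R^{2n_{j-1}}$ consist of $n_{j-1}$ independent uniform points of the unit disc, and let $q(t_j)\in\R^{n_{j-1}}$ list their squared lengths. Define
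\[
T_j(v)=\big(t_j,\ q(t_j)+rv\big),\qquad u_j=T_j(u_{j-1}).
\]
The map $T_j$ sends $Q_{j-1}$ into $Q_j$, where $Q_j=[-2,2]^{n_j}$. Let $z$ and $\tau$ be uniform on the unit spheres of $\R^k$ and $\R^n$, with $z$ omitted if $k=0$. The variables $u_0,t_1,\dots,t_J,z,\tau$ are independent. With $a=1/(4\sqrt{n_J})$, set
\[
x=\big(a\,u_J,\ a\,r^Jz,\ \tau/2\big),\qquad y=\big(|u_0|,\ z\big)/\sqrt2 .
\]
Both lie in the unit ball, and the problem is $n$-spread. Writing $u_j=(u_j',u_j'')$ with $u_j'=t_j$, we have
\begin{equation}\label{eq:decode}
u_{j-1}=\big(u_j''-q(u_j')\big)/r,
\end{equation}
so $y$ is a function of $x$.

For a Lipschitz function $g:Q_j\to\R$, define the seminorm and the random zoom
\[
\dev(g)=\min_{\alpha\in\R^{n_j}}\Lip\big(g-\langle\alpha,\cdot\rangle\big),\qquad Zg=r^{-1}\,g\circ T_j .
\]
Thus $Zg$ is a function on $Q_{j-1}$. The zoom is linear, commutes with ReLU, and increases neither $\Lip$ nor $\dev$.

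\begin{lemma}\label{lem:zoom}
For $1\le j\le J$ and Lipschitz $g:Q_j\to\R$, we have $\E_{t_j}\dev(Z[g]_+)\le C_L\big(\dev(g)+r\Lip(g)\big)$.
\end{lemma}
\begin{proof}
Let $\zeta=T_j(0)$. We first claim that, for $\alpha\ne0$, $b\in\R$ and $s>0$,
\begin{equation}\label{eq:anti}
\Pr\big(|\langle\alpha,\zeta\rangle+b|\le s\big)\le C_Ls/|\alpha| .
\end{equation}
The vector $\zeta$ consists of independent blocks $(t,|t|^2)\in\R^3$. Condition on all but the block where $\alpha$ has the largest norm. It remains to treat $\langle\alpha_1,t\rangle+\alpha_2|t|^2$ for $t$ uniform in the disc. If $|\alpha_2|\ge|\alpha_1|/4$, the event is contained in an annulus or disc of area at most $2\pi s/|\alpha_2|$. Otherwise the derivative in direction $\alpha_1$ is at least $|\alpha_1|/2$ throughout the disc, and the event has area at most $8s/|\alpha_1|$. This proves \eqref{eq:anti}.

Now write $g(v)=g(0)+\langle\alpha,v\rangle+e(v)$, with $e(0)=0$ and $\Lip(e)=\beta:=\dev(g)$. Note that $|\alpha|\le2\Lip(g)$. If $g$ has no zero on the cell $T_j(Q_{j-1})$, then $[g]_+$ equals $g$ or $0$ there, so $\dev(Z[g]_+)\le\beta$. If $g$ has a zero there, then $\dev(Z[g]_+)\le\beta+|\alpha|$, and
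\[
|g(0)+\langle\alpha,\zeta\rangle|\le C_L(\beta+r|\alpha|).
\]
By \eqref{eq:anti}, $|\alpha|$ times the probability of this event is at most $C_L(\beta+r|\alpha|)$. Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
\emph{Part 1.} Piecewise linear interpolation approximates $t\mapsto t^2$ on $[-3,3]$ arbitrarily well with bounded total change of slope. So by \eqref{eq:decode}, the step $(u_j,1)\mapsto(u_{j-1},1)$ is approximated arbitrarily well by a map $v\mapsto U[Vv]_+$ with $\|V\|_F\le C_L$ and $\|U\|_F\le C_L/r$. One more step of this form, with bounded norms, computes $|u_0|/\sqrt2$.

Compose these $J+1$ steps, merging adjacent matrices and supplying the constant input through the first-layer bias. The result has depth $L$. Its first and last layers have norm at most $C_L$, and its other $J$ layers have norm at most $C_L/r$. Its error tends to zero with the interpolation error.

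In parallel, let the first layer compute $[\pm r^Jz]_+$, let each of the next $J$ layers multiply these $2k$ coordinates by $1/r$, and let the last layer output $z/\sqrt2$. The product of the squared layer norms is now at most $C_L(k+1)^Lr^{-2J}$. Balance the layers.

\emph{Part 2.} Let $\phi$ have depth $L'\le J+1$ and loss at most $1/20$. Fix $z$ and $\tau$, and view the first output as a function $f$ of $u_J\in Q_J$. Consider the network for $f/P(\phi)$ in which all weight matrices have Frobenius norm at most one.

Call $g=\langle w,h_l\rangle+b$ with $|w|\le1$ a function of level $l$. Each such function is 1-Lipschitz. We claim that $\E\dev(Z^lg)\le C_Lr$, where $Z^l$ denotes $l$ successive zooms, using $T_J,T_{J-1},\dots$ in that order. Functions of level 0 are affine. A function of level $l\ge1$ has the form $b'+\sum_i\lambda_i[g_i]_+$, with $g_i$ of level $l-1$. By Cauchy--Schwarz, $\sum_i|\lambda_i|\le|w|\,\|W_l\|_F\le1$. Applying Lemma~\ref{lem:zoom} to each $Z^{l-1}g_i$ proves the claim by induction on $l\le J$.

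The function $f/P(\phi)$ has level $L'-1\le J$, and further zooms do not increase $\dev$. Hence $\E\dev(Z^Jf)\le C_LrP(\phi)$.

Let $F=f\circ T_J\circ\cdots\circ T_1=r^JZ^Jf$ and $\Delta=F(1)-2F(0)+F(-1)$. Affine functions have zero second difference, so
\[
\E|\Delta|\le2r^J\,\E\dev(Z^Jf)\le C_Lr^{J+1}P(\phi).
\]
This also holds after averaging over $z$ and $\tau$. The labels have second difference $\sqrt2$. Cauchy--Schwarz and the bound on the loss give $\E|\Delta-\sqrt2|\le\sqrt{18/20}<1$. Thus $\E|\Delta|\ge0.4$, and $\Gamma(\phi)\ge P(\phi)^2\ge c_Lr^{-2(J+1)}$.

\emph{Part 3.} If $\phi$ has loss at most $1/20$, we can fix all variables except $z$ so that $\sqrt2$ times its last $k$ outputs predict $z$ with loss at most $1/10$. The input then lies in a ball of radius $r^J$. Apply Corollary~\ref{cor:entropy}.
\end{proof}

\subsection{Interpolants of nearly optimal cost}
Fix distinct points $x_1,\dots,x_m$ in a unit ball. For $y=(y_1,\dots,y_m)\in(\R^k)^m$, let $\|y\|_V$ be the infimum of $\sum_j|a_j|\,|(w_j,b_j)|$ over finite sums $\sum_ja_j[\langle w_j,x\rangle+b_j]_+$ that interpolate $y$. It is finite, by piecewise linear interpolation along a generic direction. It is also homogeneous and subadditive on a finite-dimensional space, so $\|\E Y\|_V\le\E\|Y\|_V$ for random vectors $Y$.

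Rescaling each neuron turns a sum of cost $V$ into a depth-2 network whose two layers each have squared norm $V$, so that $\Gamma=V^2$. We also use the following observation.

\smallskip\noindent
$(*)$ Suppose that for every $y\in(\B^k)^m$ there is $\hat y$ with $\max_i|y_i-\hat y_i|\le1/2$ and $\|\hat y\|_V\le V$. Then $\|y\|_V\le2V$ for all such $y$. Indeed, the finite supremum $V^*$ of $\|y\|_V$ satisfies $V^*\le V+V^*/2$.
\smallskip

We build interpolants from random cosines, as in \citet{barron} and \citet{rr}. For a frequency $\omega$, put $\Lambda(\omega)=1+\max_i|\langle\omega,x_i\rangle|\le1+|\omega|$. For every phase $\vartheta$,
\begin{equation}\label{eq:cos}
\big\|\big(\cos(\langle\omega,x_i\rangle+\vartheta)\big)_i\big\|_V\le8\Lambda(\omega)(1+|\omega|).
\end{equation}
To see this, interpolate the cosine piecewise linearly on $[-\Lambda,\Lambda]$, with the points $\langle\omega,x_i\rangle$ among the nodes. The initial slope and the changes of slope have total absolute value at most $1+2\Lambda$. Each neuron has weights of norm at most $|\omega|+\Lambda$, and the constant term costs at most 1.

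\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $\omega\sim N(0,s^2I_n)$ with $s=4p$. If $\nu\in\mathbb Z^m$ is nonzero and $\|\nu\|_1\le2p$, then
$|\sum_j\nu_jx_j|^2\ge\|\nu\|_1-\mu\|\nu\|_1^2\ge1/2$. Therefore
\begin{equation}\label{eq:indep}
0\le\E\, e^{\im\langle\omega,\sum_j\nu_jx_j\rangle}\le e^{-4p^2}\le m^{-4p}.
\end{equation}
For $\alpha\in\R^m$, expand the power below and separate the terms in which the two multisets of indices agree. This gives
\begin{equation}\label{eq:moment}
\E\Big|\sum_j\alpha_je^{-\im\langle\omega,x_j\rangle}\Big|^{2p}\le p!\,|\alpha|^{2p}+m^{-4p}\|\alpha\|_1^{2p}\le2p^p|\alpha|^{2p}.
\end{equation}

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors, and define
\[
v=\sum_jy_je^{-\im\langle\omega,x_j\rangle}x_j,\qquad \hat y_i=\E\,\mathrm{Re}\big(e^{\im\langle\omega,x_i\rangle}\langle v,x_i\rangle\big),\qquad T=\max_i|\langle v,x_i\rangle| .
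\]
By \eqref{eq:indep}, $|\hat y_i-y_i|\le1/2$. Also $\E|v|^2=\sum_iy_i\hat y_i\le2m$. Apply \eqref{eq:moment} with $\alpha_j=y_j\langle x_j,x_i\rangle$ and sum over $i$. Since $m^{1/p}\le e$, this gives $\|T\|_{L^2}\le\|T\|_{L^{2p}}\le C\sqrt p\,(1+\mu\sqrt m)$.

Fix a Schwartz function $F$ with $t=\int F(\xi)e^{\im\xi t}d\xi$ for $|t|\le1$. For $v'\in\{\mathrm{Re}\,v,\mathrm{Im}\,v\}$ and $T>0$,
\[
e^{\im\langle\omega,x_i\rangle}\langle v',x_i\rangle=T\int F(\xi)\,e^{\im\langle\omega+\xi v'/T,\,x_i\rangle}\,d\xi .
\]
Here $\Lambda(\omega+\xi v'/T)\le\Lambda(\omega)+|\xi|$. By \eqref{eq:cos}, the real and imaginary parts of the left side, as vectors indexed by $i$, have $V$-norm at most $C\Lambda(\omega)\big(T(1+|\omega|)+|v|\big)$. The same bound is trivial when $T=0$.

Standard Gaussian estimates give $\|\Lambda(\omega)\|_{L^4}\le Cs\sqrt p$ and $\|1+|\omega|\|_{L^4}\le Cs\sqrt n$. By H\"older's inequality,
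\[
\|\hat y\|_V\le Cp^3\big(\sqrt m+\sqrt n\,(1+\mu\sqrt m)\big).
\]
Apply $(*)$ and square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
Fix an integer $w\ge1$. We compress the input to $w$ coordinates, carry these through the network, and decode in the last two layers.

\emph{Compression.} Let $G$ be a $w\times d$ matrix with independent $N(0,1/w)$ entries, multiplied on the right by $\Pi$. The chi-square lower tail gives $\Pr(|Gv|\le t|\Pi v|)\le(\sqrt e\,t)^w$ when $\Pi v\ne0$. Together with Markov's inequality and Gaussian concentration, a union bound shows that some $G$ satisfies
\begin{equation}\label{eq:G}
|Gx_i-Gx_j|\ge\tfrac14\delta m^{-2/w}\ \ (i\ne j),\qquad\|G\|_F^2\le4n,\qquad\max_i|Gx_i|\le C\sqrt{\log m}.
\end{equation}
Divide $G$ by $C\sqrt{\log m}\ge2$. Then $\|G\|_F^2\le n$, and the points $u_i=Gx_i$ lie in $\B^w$ and are $\Delta$-separated, where $\Delta=c\,\delta m^{-2/w}/\sqrt{\log m}$.

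\emph{Decoding.} Let $\omega\sim N(0,s^2I_w)$ with $s=2\sqrt{\log m}/\Delta$. Put $v=\sum_jy_je^{-\im\langle\omega,u_j\rangle}\in\mathbb C^k$ and
\[
\hat y_i=\E\,\mathrm{Re}\big(v\,e^{\im\langle\omega,u_i\rangle}\big)=\sum_jy_je^{-s^2|u_i-u_j|^2/2}.
\]
Then $|\hat y_i-y_i|\le1/m$ and $\E|v|^2=\sum_i\langle y_i,\hat y_i\rangle\le2m$. By \eqref{eq:cos} at the points $u_i$,
\[
\|\hat y\|_V\le C\,\E\big[|v|(1+|\omega|)^2\big]\le C\sqrt m\,s^2w .
\]
By $(*)$, there is a decoder interpolating the pairs $(u_i,y_i)$ whose cost satisfies
\[
V^2\le Cw^2m^{1+8/w}\delta^{-4}\log^4m .
\]

\emph{Assembly.} For $L=2$, substitute $u=Gx$ in the decoder to get $\Gamma\le nV^2$. For $L\ge3$, let the first layer compute the nonnegative vector $(Gx+\one,1)\in\R^{w+1}$. Its squared norm is at most $2n(w+1)$. Follow it by $L-3$ identity layers, each of squared norm $w+1$. A decoder neuron with weights $(\omega,b)$ reads this vector through the weights $(\omega,b-\langle\omega,\one\rangle)$ and needs no bias. This multiplies $V$ by at most $2\sqrt w$. After balancing, for every $L\ge2$,
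\begin{equation}\label{eq:assembly}
\Gamma\le Cn(w+1)^{L+1}m^{1+8/w}\delta^{-4}\log^4m .
\end{equation}
Taking $w=\lceil\log m\rceil$ proves the first bound.

\emph{Large depth.} Put $M=mn/\delta$ and $\ell=\lceil\log M\rceil+1$. For $L\le\ell$, \eqref{eq:assembly} with $w=1$ gives $\Gamma\le M^C$. For $L>\ell$, normalize the row $G$ from \eqref{eq:G} with $w=1$ to a unit vector $g$. The numbers $(\langle g,x_i\rangle+1)/2\in[0,1]$ are $M^{-C}$-separated. Compute this scalar in the first layer and copy it through $L-\ell-1$ layers of weight one.

For the last $\ell$ layers, use the depth-$\ell$ interpolant \eqref{eq:assembly} of these scalars, with $n=w=1$. It has $\Gamma\le M^C$, so its squared norm is at most $\ell M^{C/\ell}\le C\ell$. The whole network has $\|\phi\|^2\le L+C\ell$. Hence $\Gamma\le(1+C\ell/L)^L\le e^{C\ell}\le M^C$.
\end{proof}

\subsection{Estimation error bound}
\begin{lemma}\label{lem:rad}
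Let $x_1,\dots,x_m\in\B^d$, and let $\xi_i$ be independent uniform signs. Taking the supremum over scalar depth-$L$ networks with $P(\phi)\le1$ and arbitrary biases,
\[
\E\sup_\phi\Big|\sum_i\xi_i\big(f_\phi(x_i)-f_\phi(0)\big)\Big|\le C\sqrt{mL\log m}.
\]
\end{lemma}
\begin{proof}
We may assume $\|W_l\|_F\le1$ for all $l$. Put $g_l(x)=h_l(x)-h_l(0)$, so $|g_l(x)|\le1$ on $\B^d$. Let $X_l=\sup_\phi|\sum_i\xi_ig_l(x_i)|$. The supremum in the lemma is at most $X_{L-1}$.

Let $\psi_t(u)=[u+t]_+-[t]_+$. It vanishes at $u=0$ and is 1-Lipschitz in each of $u$ and $t$. For $|u|\le1$, clipping $t$ to $[-1,1]$ does not change its value. A nonzero row $w$ of $W_l$ thus contributes the coordinate $|w|\,\psi_t(\langle w/|w|,g_{l-1}\rangle)$ to $g_l$, for some $t\in[-1,1]$. Since $\|W_l\|_F\le1$, rounding $t$ to a multiple of $1/m$ gives
\[
X_l\le1+\max_{t,\,\pm}\ \sup_{|u|=1,\ \phi}\ \pm\sum_i\xi_i\psi_t\big(\langle u,g_{l-1}(x_i)\rangle\big),
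\]
where the maximum is over at most $6m$ choices.

The contraction inequality \citep[Eq.~(4.20)]{lt} states that $\E\,G(\sup_a\sum_i\xi_i\psi(a_i))\le\E\,G(\sup_a\sum_i\xi_ia_i)$ for convex increasing $G$ and 1-Lipschitz $\psi$ with $\psi(0)=0$. So for $\lambda>0$,
\[
\E e^{\lambda X_l}\le6m\,e^\lambda\,\E e^{\lambda X_{l-1}} .
\]
Also $\E X_0\le\sqrt m$, and bounded differences give $\E e^{\lambda X_0}\le e^{\lambda\sqrt m+\lambda^2m/2}$. By Jensen's inequality and optimization over $\lambda$,
\[
\E X_{L-1}\le L+\sqrt m+\sqrt{2mL\log(6m)} .
\]
This proves the lemma for $L\le m$. For $L>m$, use $X_{L-1}\le m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimation}]
We use Theorem 1 of \citet{sst}, specialized to the squared loss. Let $\mathcal H$ be a scalar function class with losses bounded by $b$. Let $\mathcal R$ be the supremum, over all $m$-tuples of inputs, of $\E\sup_{h\in\mathcal H}|\frac1m\sum_i\xi_ih(x_i)|$. Put $\beta=\mathcal R\log^{3/2}m+\sqrt{b\log(1/\delta)/m}$. The theorem says that, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
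\[
\LD(h)\le\LS(h)+C\big(\beta\sqrt{\LS(h)}+\beta^2\big).
\]
In particular, $\sqrt{\LD(h)}\le\sqrt{\LS(h)}+C\beta$.

For $s\ge1$, let $\mathcal H_s$ consist of the scalar depth-$L$ networks with $P\le s$ and $|f(0)|\le s$. Its losses are at most $9s^2$, and Lemma~\ref{lem:rad} gives $\mathcal R\le Cs\sqrt{L\log(m)/m}$. Apply the theorem to each of the $k\le m$ label coordinates and each power of two $1\le s\le C\sqrt m$, with $\delta=m^{-C}$. With probability at least $1-1/(2m)$, all these bounds hold with $\beta\le Cs\sqrt{L\log^4(m)/m}$.

Now let $\phi$ be as in the lemma. Let $P_j$ be the product of Frobenius norms of the subnetwork computing output $j$, so $\sum_jP_j^2=P(\phi)^2\le B$. Some training example has error at most $\sqrt2$, so $|f_\phi(0)|\le3+\sqrt B$. Let $s_j$ be the least power of two that is at least $1$, $P_j$ and $|f_\phi(0)_j|$. Then output $j$ lies in $\mathcal H_{s_j}$, and $\sum_js_j^2\le C(B+k)\le Cm$. Combining the $k$ coordinate bounds by Minkowski's inequality proves the lemma.
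\end{proof}

\end{document}
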